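# MINIMIZATION OF A QUADRATIC FUNCTION BY n(n+1)/2 LINEAR MINIMIZATIONS WITH THE LEAST STORAGE

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Nongradient methods of conjugate directions have two main costs, linear minimizations and storage. Let us consider on the Euclidean space $E_n$ the function

$$f(x)=(Ax,x)-2(b,x)+c, \tag{1}$$

where $A$ is an unknown symmetric, positive definite matrix. The methods of Powell [1] and of Chazan and Miranker [2] use about $n^2$ linear minimizations. Smith's method [3] and Sloboda's parallel method [4] use only

$$N=n(n+1)/2 .$$

Smith's method keeps all its directions, about $n^2/2$ numbers. Sloboda's method works in $n$ steps on $n$ processors. After the $i$-th step it holds $n-i+1$ points with $i$ non-trivial components each [4, Theorem 4], hence at most $\lfloor (n+1)^2/4\rfloor$ numbers. The figure $n^2/4$ is also familiar from Purcell's method and the implicit LU method for linear systems [5, 6]. We know of no smaller figure for a method with $N$ linear minimizations.

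In this paper we show that the least possible storage is exactly

$$S_n=\lfloor n(n+5)/6\rfloor .$$

Storage means the number of real numbers carried from one parallel step to the next. Arithmetic and linear minimizations are exact. The lower bounds concern deterministic methods which learn about $f$ only by linear minimizations, and whose quantities depend smoothly on $(A,b)$ on an open dense set. Under these conventions we prove the following.

a) The directions and iterates of [4] can be obtained with storage $S_n$, without any additional linear minimization, step or processor (Theorem 1).

b) No method with at most $N$ linear minimizations has smaller storage, however it chooses its lines and however many steps it takes (Theorem 4).

c) Suppose that a method searches along $n$ mutually conjugate directions and along any other lines, at most $n$ lines in a step. If it uses $T$ linear minimizations and storage $S$, then $T+2S\ge 0.505\,n^2$ for large $n$ (Theorem 5). For such methods the storage thus remains quadratic even when $o(n^2)$ further minimizations are allowed.

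Lower bounds which relate storage to the number of queries are known for nonsmooth convex functions, with subgradient queries and storage measured in bits [7, 8, 9]. For quadratic functions, lower bounds on the number of function values, without regard to storage, are given in [10]. These results concern orders of magnitude in other models. The device of measuring real-valued information by ranks of differentials goes back to Abelson [11].

## MATHEMATICAL DESCRIPTION OF THE ALGORITHM

Let us denote $\langle x,y\rangle=(Ax,y)$, $\|x\|^2=\langle x,x\rangle$, $x^*=A^{-1}b$ and $k=\lfloor n/3\rfloor$. Substituting $n=3k$, $3k+1$, $3k+2$ we find

$$S_n=(n-k)(k+1)-k(k-1)/2 . \tag{2}$$

A linear minimization from the point $z$ in the direction $v\ne0$ returns the minimizer of $f(z+\alpha v)$, which is

$$\alpha(z,v)=(b-Az,v)/\|v\|^2 . \tag{3}$$

Let $e_1,\dots,e_n$ be the unit vectors, and let $Q$ replace the first $k$ components of a vector by zeros.

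**Definition 1.** Let $x_0=0$, $p_1=e_1$ and $w_0^{(j)}=e_j$. For $i=1,\dots,n$, the $i$-th step of the algorithm is

$$
\begin{aligned}
x_i&=x_{i-1}+\alpha(x_{i-1},p_i)\,p_i,\\
p_{i+1}&=w_{i-1}^{(i+1)}+\beta_i^{(i+1)}p_i+\sum_{l=1}^{\min(i-1,k)}\alpha\big(x_{i-1}+w_{i-1}^{(i+1)},p_l\big)\,p_l \qquad (i<n),\\
w_i^{(j)}&=\begin{cases}e_j,& i\le k,\\ w_{i-1}^{(j)}+\beta_i^{(j)}Qp_i,& i>k,\end{cases}\qquad j=i+2,\dots,n,
\end{aligned}\tag{4}
$$

where

$$\beta_i^{(j)}=\alpha\big(x_{i-1}+w_{i-1}^{(j)},p_i\big)-\alpha(x_{i-1},p_i).$$

Only those $\beta_i^{(j)}$ which occur in (4) are computed.

**Remark.** With $k=0$ this would be the method of [4]. With $k=n$ it would keep all directions, as in [3]. These are the two usual orders of conjugate Gram–Schmidt orthogonalization. In (4), a vector is made conjugate to $p_1,\dots,p_k$ only at the last moment, so until then its first $k$ components need not be kept.

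**Theorem 1.** *The algorithm (4) gives $x_n=x^*$. It performs $N$ linear minimizations, at most $n$ in a step, and those of one step are independent of each other. At most $S_n$ numbers are stored after each step.*

Proof. We show by induction that the following holds before the $i$-th step.

- The vectors $p_1,\dots,p_i$ are mutually conjugate, and $p_l-e_l\in\operatorname{span}(e_1,\dots,e_{l-1})$.
- The point $x_{i-1}$ minimizes $f$ on $\operatorname{span}(p_1,\dots,p_{i-1})$.
- For $j>i$, the vector $w_{i-1}^{(j)}$ lies in $e_j+\operatorname{span}(e_l: k<l<i)$ and is conjugate to every $p_l$ with $k<l<i$.

This is clear for $i=1$. Assume it for $i$, and write $w=w_{i-1}^{(j)}$. By (3),

$$\beta_i^{(j)}=-\frac{\langle w,p_i\rangle}{\|p_i\|^2},\qquad \alpha(x_{i-1}+w,p_l)=-\frac{\langle w,p_l\rangle}{\|p_l\|^2}\quad(l<i).$$

Hence $p_{i+1}$ is conjugate to $p_1,\dots,p_i$, and it has the required form. The assertion about $x_i$ follows from conjugacy. For $i>k$, the vector $w+\beta_i^{(j)}p_i$ is conjugate to $p_{k+1},\dots,p_i$. So is $p_i-Qp_i$, which lies in $\operatorname{span}(p_1,\dots,p_k)$. Therefore so is $w_i^{(j)}$. This completes the induction and gives $x_n=x^*$.

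Along $p_i$ there is one minimization for $x_i$ and one for each $j>i$, which makes $N$ in all. The $i$-th step contains $i+1$ minimizations if $i\le k$, then $n-i+k+1$ if $k<i<n$, and one if $i=n$. All its lines are known at its beginning.

After the step $i<n$ we keep the non-trivial components of $p_1,\dots,p_{\min(i,k)}$, $x_i$, $p_{i+1}$ and the $w_i^{(j)}$. Their number is $i(i+3)/2$ for $i\le k$, and

$$k(k-1)/2+2i+(n-i-1)(i-k)\qquad\text{for } i\ge k . \tag{5}$$

When $i$ grows by one, (5) grows by $n+k-2i$. Since $3k\le n\le 3k+2$, its largest value is taken at $i=n-k$, and this value is (2). After the last step we keep $n\le S_n$ numbers. ∎

A unit upper triangular conjugate basis is unique. Hence the $p_i$ and $x_i$ coincide with the directions and iterates of [4, Theorem 4].

## LOWER BOUND FOR THE STORAGE

Let $\Omega$ be the set of all data $(A,b)$. It is an open subset of a linear space of dimension $N+n$.

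**Definition 2.** A *method with storage $S$* works in steps and keeps, after each step, a vector of at most $S$ real numbers. Initially nothing is stored.

In each step, the stored vector and the number of the step determine a finite list of pairs $(z_t,v_t)$, $v_t\ne0$. The method receives the answers $\alpha_t=\alpha(z_t,v_t)$ and computes a new stored vector from them and the old one. The last stored vector must determine $x^*$, for all data in $\Omega$.

We assume that near every point of some open dense subset of $\Omega$, the number of steps and the number of lines in each step are constant, and the stored numbers, $z_t$ and $v_t$ are infinitely differentiable functions of the data.

**Remark.** The last assumption holds for every program with a bounded number of arithmetic operations, roots and comparisons, since semialgebraic functions are smooth on an open dense set. It excludes packing the digits of several numbers into one. Computation and working space within a step are free. A serial method is a method with one line in each step.

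The rank of a continuous matrix function is locally constant on an open dense set. We may therefore assume that the finitely many ranks which occur below are locally constant. We call the remaining points of $\Omega$ *regular*. By the rank theorem, if one smooth quantity is determined by some others, then near a regular point it is a smooth function of them. In particular, its derivative vanishes in every direction in which theirs do.

We number the minimizations $t=1,\dots,T$, where $T$ is their number near the point considered. Let $y_t=z_t+\alpha_tv_t$. For a symmetric matrix $H$ and a vector $g$ let us denote

$$\ell_t(H,g)=(Hy_t-g,\,v_t).$$

Let $W_t$ be the span of the linear forms $\ell_1,\dots,\ell_t$, and let $L_t$ be their common kernel. By induction on $t$, the set $L_t\cap\Omega$ consists exactly of the data which give the same first $t$ answers as $(A,b)$. In particular,

$$g=Hx^*\qquad\text{for all }(H,g)\in L_T . \tag{6}$$

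It follows that the $v_t$ span $E_n$, since otherwise $L_T$ would contain a pair $(0,g)$ with $g\neq 0$.

A dot denotes the derivative in a direction $(H,g)$. For example, $\dot x^*=A^{-1}(g-Hx^*)$.

**Lemma 1.** *At a regular point $T\ge N$. If $T=N$, the forms $\ell_t$ are linearly independent, and there is a conjugate basis $p_1,\dots,p_n$ such that*

$$L_T=\{(H,Hx^*):\ (Hp_i,p_j)=0\ \text{ for } i\ne j\}. \tag{7}$$

Proof. Let $R_t=\{g-Hx^*:(H,g)\in L_t\}$. These spaces decrease from $R_0=E_n$ to $R_T=0$, by at most one dimension at a time. Hence there is a conjugate basis such that each $R_t^\perp$ is spanned by an initial part of it. The remaining part then spans $A^{-1}R_t$.

Let $i<j$, and choose $t$ with $\dim R_t^\perp=i$. Since $p_j\in A^{-1}R_t$, we can move the data along a line in $L_t$ so that $\dot x^*=p_j$. The space $L_t$ does not change on this line, and $p_i$ extends to a smooth vector $w\in R_t^\perp$.

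Fix a pair $(H,g)$ in the space $L_T$ of the initial point. It belongs to $L_t$, so $(g-Hx^*,w)=0$ along the line. Differentiating and using (6), we get $(Hp_j,p_i)=0$.

Thus $L_T$ is contained in the right-hand side of (7), which has dimension $n$. Since $\dim L_T\ge N+n-T$, all assertions follow. ∎

Let $u^{[i]}$ denote the $i$-th coordinate of $u$ in a basis satisfying (7). Taking the matrix $H$ with $(Hu,u')=u^{[i]}u'^{[i]}$, we obtain

$$v_t^{[i]}\,(y_t-x^*)^{[i]}=0\qquad\text{for all } t,\ i. \tag{8}$$

We first show that a method with $N$ linear minimizations is necessarily a method of conjugate directions.

**Theorem 2.** *Let a method perform at most $N$ linear minimizations for all data. Then near every regular point each $v_t$ is parallel to one of $n$ mutually conjugate vectors.*

Proof. Let $s<t$ and $\delta=y_s-y_t$. By (8), $\delta^{[i]}=0$ whenever both $v_s^{[i]}$ and $v_t^{[i]}$ are non-zero. Let $P$ be the projector onto the span of the $p_i$ with $v_s^{[i]}=0$, orthogonal with respect to $\langle\cdot,\cdot\rangle$. Then $\langle v_t,\delta\rangle=\langle Pv_t,\delta\rangle$ and $Pv_s=0$. Hence at every regular point

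$$|\langle v_t,\delta\rangle|\le\|v_t-\mu v_s\|\,\|\delta\|\qquad\text{for all real }\mu. \tag{9}$$

Let $U$ be a small neighbourhood of a regular point, and suppose that $v_t\notin\operatorname{span}(v_1,\dots,v_{t-1})$ on $U$. Let $h$ be the component of $v_t$ orthogonal to this span in the Euclidean sense. For fixed $\lambda$, consider the map

$$F_\lambda(A,b)=(A,\,b+\lambda h).$$

It preserves the first $t-1$ answers, hence also $y_s$, $v_s$, $z_t$, $v_t$ and $h$. It replaces $\delta$ by $\delta-\lambda\gamma v_t$, where $\gamma=(h,v_t)/\|v_t\|^2>0$.

The map $F_\lambda$ is continuous on $U$. It is injective, because $h$ can be recomputed from the image. By invariance of domain it is open, so a dense subset of $U$ is mapped to regular points. By continuity, (9) holds throughout $U$ with $\delta-\lambda\gamma v_t$ in place of $\delta$. Dividing by $\lambda\gamma$ and letting $\lambda\to\infty$, we get $\|v_t\|\le\|v_t-\mu v_s\|$ for all $\mu$. Thus $\langle v_t,v_s\rangle=0$.

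Let $t_1<\dots<t_n$ be the indices for which $v_t$ is not in the span of its predecessors. We have shown that the $v_{t_i}$ are mutually conjugate throughout $U$. They are constant on $L_T\cap U$, so they are conjugate with respect to every $H$ occurring in $L_T$. Comparing dimensions, we see that (7) and (8) hold on $U$ with $p_i=v_{t_i}$.

Any other direction has the form $v_t=\sum\gamma_ip_i$, the sum being taken over $t_i<t$. On $L_{t-1}\cap U$, the point $z_t$, these $p_i$ and the $\gamma_i$ are constant. If $\gamma_i\ne0$, then (8) gives $(Ay_t-b,p_i)=0$, that is,

$$\alpha_t=\lambda_i/d_i,\qquad \lambda_i=(b-Az_t,p_i)/\gamma_i,\qquad d_i=(Ap_i,p_i).$$

Here $\lambda_i$ and $d_i$ are linear forms on $L_{t-1}$, and the $d_i$ are independent by (7).

Suppose that two coefficients $\gamma_i,\gamma_j$ are non-zero. Then $\lambda_id_j=\lambda_jd_i$, so $\lambda_i$ is a constant multiple of $d_i$. Hence $\alpha_t$ is constant on $L_{t-1}\cap U$, and $L_t=L_{t-1}$. This contradicts Lemma 1. ∎

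The inequality (9) was suggested by the fact that a semidefinite matrix with the pattern of a 4-cycle need not be a sum of semidefinite matrices of rank one with that pattern [12].

**Theorem 3.** *Let a method have storage $S$ and perform at most $T$ linear minimizations. Suppose that on some open set of data each $v_t$ is parallel to one of $n$ mutually conjugate vectors. Then*

$$T+S\ge N+S_n .$$

Proof. We work near a regular point of that set. The last stored vector determines $x^*$, so $S\ge n$. Together with Lemma 1 this settles $n\le2$. Let $n\ge3$, so that $k\ge1$.

Let $p_i=v_{t_i}$ be the conjugate directions in the order of their first use. The linear forms

$$\varepsilon_i=(Hx^*-g,p_i),\qquad H_{ij}=(Hp_i,p_j)\quad(i\le j)$$

are coordinates on the space of pairs $(H,g)$. Let us denote

$$V_i=\operatorname{span}(\varepsilon_i,H_{i,i+1},\dots,H_{in}),\qquad \dim V_i=n-i+1 .$$

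If $i<j$ and both $p_i,p_j$ are determined by the first $t$ answers, then $H_{ij}\in W_t$. Indeed, these two vectors remain conjugate for all nearby data in $L_t$.

If $v_t$ is parallel to $p_i$, then $(y_t-x^*)^{[i]}=0$. Hence $\ell_t$ is a non-zero multiple of

$$\varepsilon_i+\sum_{j\ne i}(y_t-x^*)^{[j]}\,(Hp_i,p_j).$$

The terms with $j<i$ already belong to $W_{t-1}$. By induction, $W_t$ is the direct sum of the spaces $W_t\cap V_i$. The $i$-th of them grows only at minimizations along $p_i$, and for $t\ge t_i$ it contains a form involving $\varepsilon_i$. By (6) and the preceding paragraph, $W_T$ contains all the $V_i$.

Two directions $p_i,p_j$, $i<j$, cannot be used for the first time in the same step. Otherwise, at the beginning of that step, $H_{ij}$ would lie in $W_t\cap V_i=0$.

*Choice of the moment.* Let $m=n-k$. From now on, $t$ is the number of minimizations preceding the step in which $p_{m+1}$ is first used. At that moment $p_1,\dots,p_m$ have all been used. Let $r$ of them be used again later.

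If $i\le m$ and $p_i$ is not used again, then $V_i\subset W_t$. If it is used again, then $W_t\cap V_i$ contains $H_{i,i+1},\dots,H_{i,m+1}$ and a form involving $\varepsilon_i$, so its codimension in $V_i$ is at most $k-1$. The spaces $V_i$ with $i>m$ have total dimension $k(k+1)/2$. Therefore

$$t\ge\dim W_t\ge N-r(k-1)-k(k+1)/2 . \tag{10}$$

*Independent quantities.* Write $\dot p_j=\sum_iX_{ij}p_i$, where the $X_{ij}$ are linear forms in $(H,g)$. We claim that the $N+n$ forms

$$X_{ij}\ (i<j),\qquad \varepsilon_i,\qquad H_{ii}$$

are independent. Let all of them vanish at $(H,g)$, and suppose that $V_1,\dots,V_{i-1}$ vanish there. Then so does $W_{t_i-1}$, and hence $\dot p_i=0$. Differentiating $(Ap_i,p_j)=0$ gives $H_{ij}=-\|p_i\|^2X_{ij}=0$ for $j>i$. Thus $V_i$ vanishes too. By induction $(H,g)=0$, which proves the claim.

The vector stored at our moment and the $T-t$ remaining answers determine $x^*$ and all later directions. If their derivatives vanish, then all the $\varepsilon_i$ vanish, and so do the $j-1$ forms $X_{ij}$, $i<j$, for each $p_j$ used later. These $p_j$ are $p_{m+1},\dots,p_n$ and $r$ others. Consequently

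$$S+T-t\ge n+mk+k(k-1)/2+r(r-1)/2 . \tag{11}$$

Adding (10) and (11) and using (2), we obtain

$$S+T-N\ \ge\ m(k+1)+r(r-1)/2-r(k-1)\ =\ S_n+(r-k)(r-k+1)/2\ \ge\ S_n .\qquad∎$$

**Theorem 4.** *For every $n$, the least storage of a method in the sense of Definition 2 which performs at most $n(n+1)/2$ linear minimizations is $\lfloor n(n+5)/6\rfloor$.*

Proof. The upper bound is Theorem 1. The lower bound follows from Theorems 2 and 3. ∎

## ADDITIONAL LINEAR MINIMIZATIONS

If $T>N$, a method may use auxiliary directions, and Theorem 3 need not apply. To treat this case we use a variant of the rank bound of Barvinok and Pataki [13, 14].

**Lemma 2.** *Let an affine space of symmetric matrices be defined by $\nu$ equations, and let finitely many affine functions be given on it. Suppose that it contains a positive semidefinite matrix at which none of these functions vanishes. Then it contains such a matrix whose rank $\rho$ satisfies $\rho(\rho-1)/2\le\nu$.*

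Proof. Take such a matrix $R$ of least rank $\rho$. The matrices of our space whose range lies in that of $R$ form an affine space of $\rho$ by $\rho$ matrices, of dimension $d\ge\rho(\rho+1)/2-\nu$. Its semidefinite members form a closed convex set which has $R$ as an interior point and contains no line. The boundary points of this set are singular. By the minimality of $\rho$, they lie on the hyperplanes on which the given functions vanish.

The determinant has degree at most $\rho$, so it vanishes identically on at most $\rho$ of these hyperplanes. On each of the others, its zeros form an algebraic set of dimension at most $d-2$. If $d>\rho$, there is a direction parallel to all hyperplanes of the first kind. Some line with this direction, passing near $R$, then misses the boundary altogether. This is impossible, so $d\le\rho$. ∎

**Theorem 5.** *Let a method have storage $S$ and perform at most $T$ linear minimizations, at most $n$ in a step. Suppose that on some open set of data there are $n$ mutually conjugate vectors among its directions $v_t$. Then, if $n$ exceeds an absolute constant,*

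$$T+2S\ge0.505\,n^2 .$$

Proof. There are finitely many choices of the indices of the conjugate directions. Hence we may assume that $p_i=v_{t_i}$, with fixed $t_i$, are conjugate near a regular point. With $d_i=(Ap_i,p_i)$ we have

$$A^{-1}=\sum_i p_ip_i^T/d_i . \tag{12}$$

Since $T\ge N$, there are twelve disjoint groups of consecutive steps, each containing between $N/12-n$ and $N/12$ minimizations. One of them contains $j\le n/12$ of the indices $t_i$. Let it contain $\tau$ minimizations. We call these *inner*, and the others *outer*. Let us denote

$$\sigma=2S+n,\qquad \Delta=T+\sigma-N .$$

Let $Z$ be the local manifold through our point on which $b$, all the $d_i$, and the vectors stored just before and just after the group are constant. It has codimension at most $\sigma$ in the $N$-dimensional space of symmetric matrices. On $Z$, each inner line is determined by the preceding inner answers, and each outer line by the preceding outer answers.

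If $\dot z_t=\dot v_t=0$, then differentiating $(Ay_t-b,v_t)=0$ gives $\|v_t\|^2\dot\alpha_t=-\ell_t(H,0)$. By induction, a tangent vector $H$ of $Z$ leaves all inner answers stationary if and only if it annuls all inner forms $\ell_t$. The same holds for the outer ones. Let $Y\subset Z$ be the manifold through our point on which the inner answers are constant. Its codimension in the space of symmetric matrices is at most $\sigma+\tau$.

*A matrix of small rank.* Retain those inner answers whose differentials on $Z$ are independent of the differentials of the preceding inner answers. They form a vector $a$ of length $\tau'\le\tau$. On $Z$, the inner $y_t$, $v_t$ and the inner part $B$ of the sum (12) are smooth functions of $a$.

Let $\Lambda(A)$ be the Jacobian matrix, with respect to $a$, of the retained expressions $(Ay_t(a)-b,v_t(a))$. It is triangular with diagonal elements $(Av_t,v_t)$. Let $\ell(H)$ be the vector of the retained forms $\ell_t(H,0)$, and let $B'$ be the derivative of $B$ with respect to $a$. Both $\ell$ and $B'$ are constant on $Y$. For $A\in Y$, define a $\tau'$ by $\tau'$ matrix by

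$$M(A)\xi=\Lambda(A)\xi-\ell\big(A\,(B'\xi)\,A\big).$$

Every $H$ tangent to $Z$ at $A$ satisfies $\Lambda(A)\dot a+\ell(H)=0$. If $H$ also annuls the outer forms, the outer terms of (12) are stationary, so $H=-A(B'\dot a)A$. Then $M(A)\dot a=0$, and $\dot a$ determines $H$. Such $H$ form a space of dimension at least $N-\sigma-(T-\tau)=\tau-\Delta$. Hence

$$\operatorname{rank}M(A)\le\tau'-\tau+\Delta\qquad\text{for all }A\in Y .$$

For a curve $A_\theta$ in $Y$, the matrix $\dot M-M$ is the limit of $[M(A_\theta)-(1+\theta)M(A_0)]/\theta$ as $\theta\to0$. Thus, in every direction tangent to $Y$,

$$\operatorname{rank}(\dot M-M)\le2(\tau'-\tau+\Delta). \tag{13}$$

*A direction of large rank.* Choose coordinates in which, at our point, $A=I$ and the $p_i$ lie on the coordinate axes. Let $P$ be the orthogonal projector onto the span of the outer $p_i$. Then $P(B'\xi)P=0$ for all $\xi$.

Apply Lemma 2 to the matrices $R=PRP$ for which $P-R$ is tangent to $Y$, and to the functions $((R+I-P)v_t,v_t)$. None of these vanishes at $R=P$. We obtain such a matrix $R$ of rank

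$$\rho\le\sqrt{2(\sigma+\tau)}+1$$

at which none of them vanishes.

Take the derivative in the direction $H=P-R$. The matrix $\dot\Lambda-\Lambda$ is triangular with diagonal elements $-((R+I-P)v_t,v_t)$, so it is non-singular. For $C=B'\xi$ we have

$$HC+CH-C=-(I-P)C(I-P)-RC-CR .$$

Since $RC=RC(I-P)$, the right-hand side ranges in a space of dimension at most $j(j+1)/2+\rho j$. Therefore

$$\operatorname{rank}(\dot M-M)\ge\tau'-j(j+1)/2-\rho j .$$

Together with (13) and $\tau'\le\tau$, this gives

$$\tau\le2\Delta+j(j+1)/2+\rho j . \tag{14}$$

Suppose that $T+2S<0.505\,n^2$. Then $\sigma\le\Delta\le0.005\,n^2+O(n)$. Further, $\tau=n^2/24+O(n)$, so $\rho\le0.31\,n+O(1)$. The right-hand side of (14) is at most

$$(0.01+1/288+0.31/12)\,n^2+O(n)\le0.04\,n^2+O(n).$$

Since $1/24>0.04$, this is a contradiction for large $n$. ∎

We do not claim that the constant $0.505$ is sharp. With about twice as many minimizations, linear storage suffices. Indeed, the numbers $\alpha(x,e_j)$ form the direction of steepest descent in the metric given by the diagonal of $A$, so the method of parallel tangents [15] can be applied. The methods compare as follows.

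| Method | Linear minimizations | Stored numbers |
|---|---|---|
| Smith [3] | $N$ | about $n^2/2$ |
| Sloboda [4] | $N$ | $\lfloor (n+1)^2/4\rfloor$ |
| Algorithm (4) | $N$ | $\lfloor n(n+5)/6\rfloor$ |
| Parallel tangents | $n^2+O(n)$ | $O(n)$ |

## NUMERICAL EXAMPLE

Let us take the example of [4], in exact arithmetic. Here $n=10$, the matrix $A$ has diagonal elements 2 and all other elements 1, and $b=(21,23,\dots,21,23)^T$. We have $k=3$ and

$$p_i=e_i-(e_1+\dots+e_{i-1})/i .$$

After the seventh step, the algorithm (4) holds $p_1,p_2,p_3,p_8$ and

$$x_7=\tfrac18(15,31,15,31,15,31,15,0,0,0)^T,\qquad w_7^{(j)}=e_j-\tfrac18(e_4+e_5+e_6+e_7),\quad j=9,10 .$$

The numbers of stored components are:

| After step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Method of [4] | 10 | 18 | 24 | 28 | 30 | 30 | 28 | 24 | 18 | 10 |
| Algorithm (4) | 2 | 5 | 9 | 16 | 21 | 24 | 25 | 24 | 21 | 10 |

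Both methods end at $(1,3,\dots,1,3)^T$. By Theorem 4, no method which solves all problems with $n=10$ by 55 linear minimizations has storage 24. For $n=100$, the storage falls from 2550 to 1750.

## APPLICATIONS

The results apply also in the following situations.

a) A linear minimization may be carried out by interpolation as in [4], with three function values for a new direction and two for a parallel one. The algorithm (4) then needs the same $n^2+2n$ function values, provided that the $k$ second derivatives along $p_1,\dots,p_k$ are stored as well.

b) The function $\varphi(f(x))$, with $\varphi$ strictly increasing, gives the same answers (3) as $f$. All the theorems therefore hold for such functions.

c) The proofs of the lower bounds move $A$ only within a small neighbourhood. They remain valid if $A$ is known to lie in a given open set of positive definite matrices, $b$ being arbitrary. Thus good conditioning does not reduce the storage needed for exact termination.

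The exact least storage for a prescribed number $T>N$ of linear minimizations remains open. Band matrices, for which [4] gives reduced algorithms, have not been treated here.

## Summary

A positive definite quadratic function of $n$ variables is minimized by $n(n+1)/2$ exact linear minimizations in $n$ parallel steps, with $\lfloor n(n+5)/6\rfloor$ real numbers stored between steps instead of $\lfloor(n+1)^2/4\rfloor$. This storage is the least possible among deterministic, generically smooth methods which use only linear minimizations, and at most that many of them. A method of this kind which searches along $n$ conjugate directions, with at most $n$ lines in a step, still needs quadratic storage when $o(n^2)$ further minimizations are allowed.
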